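\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{titlesec}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\setlist{nosep}
\titleformat{\section}{\centering\normalfont\normalsize\scshape}{\thesection.}{0.5em}{}
\titleformat{\subsection}{\centering\normalfont\normalsize}{\thesubsection}{0.6em}{\itshape}
\titleformat{\paragraph}[runin]{\normalfont\normalsize\itshape}{}{0pt}{}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\SB}{S^{B}(t,\Pi)}
\newcommand{\ua}{\underline a}
\newcommand{\bb}{\bar b}
\DeclareMathOperator{\Cov}{Cov}
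\DeclareMathOperator{\Var}{Var}

\title{\large\textbf{A Short Proof of Li's Lone Wolf and Lattice Theorems\\
for Bayesian Matching with Separable or Comonotone Values}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{li2026} proves three theorems on Bayesian stable outcomes that share a
type profile and an information structure, in one-to-one matching with
transfers, privately informed workers, and additively separable worker values.
A firm that is ever unmatched always earns zero. For generic firm values the set
of unmatched agents is invariant. When that set is invariant, the payoffs form a
lattice. I prove all three by one reduction. If each worker is measured by his
lowest payoff on the firms' common knowledge event, then all these outcomes are
stable in the same complete-information assignment game, and the argument of
Shapley and Shubik applies. The reduction also shows that, under separability,
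each stable matching maximizes surplus net of information rents, and generically
there is at most one. Two further lemmas give Li's extension of the three
theorems to comonotone values with posteriors that are independent across workers.

\medskip
\noindent\textsc{Keywords.} Assignment game, Bayesian stability, information
rent, Lone Wolf, lattice.

\noindent\textsc{JEL classification.} C78, D82, D83.
\end{abstract}

\section{Introduction}

How much of the theory of the assignment game survives private information?
Under complete information, the structure of stable outcomes follows from the
fact that every stable payoff vector supports every stable matching
\citep{shapleyshubik1971}. One consequence is the \emph{Lone Wolf} property:
whoever is unmatched in one stable outcome earns zero in all of them. Another is
the \emph{lattice} property: two stable outcomes can be combined into a third
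that gives one side the better, and the other side the worse, of its two payoffs.

\citet{li2026} examines these properties when workers know their types and firms
need not. The comparison is made within a \emph{stratum}, the set of Bayesian
stable outcomes at a given type profile and information structure. Both
properties can fail there, since a wage offer may attract only some of a
worker's types. Li's main theorems, Theorems~1--3 of that paper, assume that
worker values are additively separable in the type and the employer. First, a
firm that is unmatched somewhere in a stratum earns zero throughout it. Second,
if firm values avoid an explicit finite family of hyperplanes, the set of
unmatched agents is constant on the stratum. Third, if that set is constant, the
payoffs form a lattice, and a nonempty stratum has an optimal outcome for each side.

The classical proof appears to be out of reach, because even under separability
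two outcomes of a stratum can have different total surplus. Li therefore compares
outcomes link by link. Lemmas on rehiring, pairwise opposition and pinned wages
feed into an induction along alternating chains, a six-step analysis of paths,
and a separate analysis of cycles.

I show that the classical proof does apply, to a different surplus. Let $K$ be
the firms' common knowledge event. Call a worker's lowest payoff on $K$ his
\emph{floor}, and give each worker--firm pair the \emph{net surplus}
\[
\text{(worker's lowest value on $K$)}\ +\ \text{(firm's expected value)}.
\]
In a matched pair, the worker's floor and the firm's payoff add up to the net
surplus. In any other pair, under separability, they add up to at least the net
surplus, or else the firm could profit from an offer that all types accept. These
are the stability conditions of an assignment game, and the game is the same for
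every outcome of the stratum.

The three theorems follow quickly. The first is the Lone Wolf property of this
game. The second is a telescoping sum, because Li's hyperplanes turn out to be
ties in net surplus. The third is the usual lattice construction. The whole
argument uses one lemma about Bayesian stability and one classical inequality,
both proved below. It also identifies the stable matchings as maximizers of
total net surplus, and shows that generically a stratum has at most one matching.

Li's Theorems~4--6 replace separability by comonotonicity of relative preferences
together with posterior independence across workers. I prove these as well, with
two more lemmas. This part stays closer to Li's reasoning, and the saving is
smaller.

Section~\ref{sec:model} sets out the model, and Section~\ref{sec:game} the
assignment game. Section~\ref{sec:sep} treats separable values and
Section~\ref{sec:com} comonotone values. Section~\ref{sec:end} comments on the
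scope of the method. Appendix~\ref{app} contains all proofs.

\paragraph{Related literature.}
The method comes from the theory of matching under complete information.
Lemma~\ref{lem:ss} and the lattice argument are due to
\citet{shapleyshubik1971}; see \citet[Chapter~8]{rothsotomayor1990} for a
textbook account. \citet{demangegale1985} obtain both properties without
quasi-linearity, and \citet{jagadeesan2020} prove a Lone Wolf theorem for exchange
economies. The versions without transfers are in \citet{mcvitiewilson1970} and
\citet{knuth1976}.

The setting comes from the theory of stability under incomplete information.
\citet{liu2014} propose a belief-free notion, for which \citet{peralta2025}
proves a Lone Wolf theorem. The Bayesian notion is that of \citet{liu2020} and
\citet{chenhu2024}. Assignment duality has been used with it before: Liu derives
conditions under which stable matchings maximize expected surplus, and Chen and
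Hu extend his efficiency result to market states. The game used here takes the
minimum of a worker's values rather than their expectation, which lets one
inequality cover employed and unemployed workers alike.

The closest work is \citet{li2026}, which contains the only earlier proofs of
these theorems that I know. Li credits the comparison within a stratum to a 2026
paper by Hu on markets without transfers. I take from Li the information rent,
the indexing of hyperplanes by paths, the use of offers that all types accept,
and the observation that separability prevents the screening of employed workers.
Further debts are noted in Section~\ref{sec:com}. My contribution is the
reduction. No result of Li's is assumed.

\section{The matching market}\label{sec:model}

The model is that of \citet{li2026}. There are finite sets $I$ of workers and
$J$ of firms. Worker $i$ privately knows his type, which lies in a finite set
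$T_i$. Type profiles $s\in T:=\prod_iT_i$ are drawn from a prior $\beta$ with full
support, and $\E$ denotes expectation under $\beta$. A match between $i$ and $j$
is worth $a_{ij}(s)\in\R$ to the worker and $b_{ij}(s)\in\R$ to the firm. Both
values depend on $s$ only through $s_i$.

\subsection{Outcomes and information}

A \emph{matching} $\mu$ is a set of disjoint worker--firm pairs. I write
$\mu(i)=j$ and $\mu(j)=i$ when $(i,j)\in\mu$, and call a worker \emph{employed}
when he is matched. An \emph{outcome} $(\mu,p)$ adds a wage $p_i\in\R$ for each
employed worker.

Firm $j$'s information is a partition $\Pi_j$ of $T$, whose cell at $s$ is
$\Pi_j(s)$. Throughout, fix an arbitrary information structure $\Pi=(\Pi_j)_j$ and
an arbitrary true profile $t$. The \emph{common knowledge event} $K$ is the
smallest set that contains $t$ and is a union of cells of every $\Pi_j$. In
particular, $\Pi_j(s)\subseteq K$ for all $s\in K$.

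Let $\bb_{ij}(s):=\E[b_{ij}\mid\Pi_j(s)]$. The partners in a pair $(i,j)\in\mu$
have payoffs
\[
u_i(s):=a_{ij}(s)+p_i,\qquad v_j(s):=\bb_{ij}(s)-p_i,
\]
which add up to the \emph{interim surplus} $S_{ij}(s):=a_{ij}(s)+\bb_{ij}(s)$.
On learning an event $E\ni s$, the firm revises its payoff to
$v_j(s\mid E):=\E[b_{ij}\mid\Pi_j(s)\cap E]-p_i$. For unmatched agents all these
payoffs are zero. Hats mark the corresponding objects for a second outcome
$(\hat\mu,\hat p)$.

\subsection{Bayesian stability}

Worker $i$ accepts a wage offer $q$ from firm $j$ on the event
\[
D_{ij}(q):=\{s\in T:\ a_{ij}(s)+q>u_i(s)\}.
\]

\begin{definition}\label{def:stable}
A pair $(i,j)\notin\mu$ \textbf{blocks} $(\mu,p)$ at $s$ if, for some $q\in\R$,
\begin{equation}\label{eq:block}
s\in D_{ij}(q)\quad\text{and}\quad
\E\bigl[b_{ij}\mid\Pi_j(s)\cap D_{ij}(q)\bigr]-q>v_j\bigl(s\mid D_{ij}(q)\bigr).
\end{equation}
The outcome is \textbf{Bayesian stable} if, at every $s\in K$, all payoffs
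$u_i(s)$ and $v_j(s)$ are nonnegative and no pair blocks. The \textbf{stratum}
$\SB$ is the set of Bayesian stable outcomes.\footnote{Li also covers the variant
of \citet{liu2020} in which the right side of the inequality in \eqref{eq:block}
is replaced by its positive part. So do the proofs here. Outside condition~(b) of
Lemma~\ref{lem:red}, that side always equals $v_j(s)\ge0$. Within~(b), I use only
that it is determined by the firm's own partner and wage and is continuous in the
wage.}
\end{definition}

\subsection{Structural properties}

The Lone Wolf properties are spelled out in the theorems. The lattice property
refers to payoffs at the true profile. Let $\vee$ and $\wedge$ denote the
coordinatewise maximum and minimum.

\begin{definition}
Given two outcomes in $\SB$, a \textbf{join} is an outcome in $\SB$ whose payoffs
at $t$ are $(u(t)\vee\hat u(t),\,v(t)\wedge\hat v(t))$, and a \textbf{meet} is one
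whose payoffs at $t$ are $(u(t)\wedge\hat u(t),\,v(t)\vee\hat v(t))$. The
\textbf{lattice property} is that joins and meets always exist. An outcome in
$\SB$ is \textbf{worker-optimal} if $u(t)\ge\hat u(t)$ and $v(t)\le\hat v(t)$ for
all $(\hat\mu,\hat p)\in\SB$, and \textbf{firm-optimal} if the reverse
inequalities hold.
\end{definition}

\section{The assignment game}\label{sec:game}

Let $\sigma\in\R^{I\times J}$. A triple $(\mu,x,y)$, consisting of a matching and
vectors $x\in\R^I$ and $y\in\R^J$, is \emph{stable for $\sigma$} if
\begin{equation}\label{eq:dual}
x\ge0,\qquad y\ge0,\qquad x_i+y_j\ge\sigma_{ij}\ \text{ for all }i,j,
\end{equation}
every pair in $\mu$ has $x_i+y_j=\sigma_{ij}$, and every unmatched agent receives
zero.

\begin{lemma}[\citealp{shapleyshubik1971}]\label{lem:ss}
If $(\mu,x,y)$ and $(\hat\mu,\hat x,\hat y)$ are stable for $\sigma$, then so are
$(\hat\mu,x,y)$ and $(\mu,\hat x,\hat y)$. Both matchings maximize
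$\sum_{(i,j)\in\nu}\sigma_{ij}$ over all matchings $\nu$.
\end{lemma}

To attach such a game to the market, put $\ua_{ij}:=\min_{s\in K}a_{ij}(s)$, and
split the interim surplus $S_{ij}(s)$ into a \emph{net surplus} and an
\emph{information rent}:
\[
\alpha_{ij}(s):=\ua_{ij}+\bb_{ij}(s),\qquad
\rho_{ij}(s):=a_{ij}(s)-\ua_{ij}.
\]
Neither depends on an outcome. In a given outcome, worker $i$'s \emph{floor} is
\[
w_i:=\min_{s\in K}u_i(s),
\]
and his \emph{rent function} is $r_i:=u_i-w_i$, defined on $K$. Both are zero if
he is unemployed. If $(i,j)\in\mu$, then $w_i=\ua_{ij}+p_i$, so for all $s\in K$
\begin{equation}\label{eq:own}
w_i+v_j(s)=\alpha_{ij}(s)\qquad\text{and}\qquad r_i(s)=\rho_{ij}(s).
\end{equation}
Hence, for any outcome, $(\mu,w,v(s))$ is stable for $\alpha(s)$ as soon as it
satisfies the inequalities \eqref{eq:dual}.

\section{Additive separability}\label{sec:sep}

This section states the reduction and then Li's Theorems~1--3, under the same
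numbers.

\subsection{The reduction}

\begin{assumption}[Additive separability]\label{ass:sep}
Worker values have the form $a_{ij}(s)=g_i(s_i)+h_{ij}$, for functions
$g_i:T_i\to\R$ and constants $h_{ij}$.
\end{assumption}

Under this assumption the rent $\rho_{ij}$ does not depend on $j$. Firm values,
the prior and the partitions remain arbitrary.

\begin{lemma}[Reduction]\label{lem:red}
Under Assumption~\ref{ass:sep}, an outcome $(\mu,p)$ belongs to $\SB$ if and only
if, for every $s\in K$,
\begin{enumerate}[label=(\alph*)]
\item $(\mu,w,v(s))$ is stable for $\alpha(s)$, and
\item no pair that contains an unemployed worker blocks at $s$.
\end{enumerate}
\end{lemma}

Condition (a) expresses individual rationality and the absence of profitable
\emph{pooling offers}, those accepted everywhere on $K$. Condition (b) takes care
of the remaining offers. I never need to solve it. It is enough that, once the
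unemployed workers are given, it constrains each firm's contract separately.

By (a), any two outcomes of the stratum are stable in the same game.
Lemma~\ref{lem:ss} then gives, for every $s\in K$,
\begin{align}
w_i+v_j(s)=\alpha_{ij}(s)=\hat w_i+\hat v_j(s)
&\quad\text{if }(i,j)\in\mu\cup\hat\mu,\label{eq:tight}\\[4pt]
\begin{aligned}w_i=\hat w_i&=0\\ v_j(s)=\hat v_j(s)&=0\end{aligned}
&\quad\begin{aligned}&\text{if $i$ is unmatched under $\mu$ or $\hat\mu$,}\\
&\text{if $j$ is unmatched under $\mu$ or $\hat\mu$.}\end{aligned}\label{eq:zero}
\end{align}
It also shows that the matching of every outcome in the stratum maximizes total
net surplus at every $s\in K$.

\subsection{The Lone Wolf property for firms}

The first theorem is read off from \eqref{eq:tight} and \eqref{eq:zero}. Its
statement about workers is Li's Corollary~3.

\begin{theorem}\label{thm:firm}
Let Assumption~\ref{ass:sep} hold, and take any two outcomes in $\SB$. A firm $j$
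that is unmatched in one has payoff zero at $t$ in both. A worker $i$ who is
unmatched in one and employed by $j$ in the other earns $\rho_{ij}(t)$ in that
job, and $j$ has the same payoff at $t$ in both.
\end{theorem}

In terms of floors the two sides behave alike. They look different only because
a worker with a zero floor still collects his rent.

\begin{example}[{\citealp[Example~2]{li2026}}]
Firms $A$ and $B$ are uninformed. Worker $1$ has types $t^0$ and $t^1$, each with
probability one half, and worker $2$ has one type. Values and net surpluses are
\[
\begin{array}{l|rr|rr}
 & a_{iA} & a_{iB} & b_{iA} & b_{iB}\\ \hline
1,\ t^0 & -1 & -1 & 3 & -1\\
1,\ t^1 & -3 & -3 & 0 & 7\\
2 & 15 & 7 & 5 & 1
\end{array}
\qquad\qquad
\begin{array}{c|rr}
\alpha & A & B\\ \hline
1 & -3/2 & 0\\
2 & 20 & 8
\end{array}
\]
Net surplus is maximized by $\{(2,A)\}$ and by $\{(2,A),(1,B)\}$. Condition (a)
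gives $p_2\in[-7,5]$, and $p_1=3$ if worker $1$ is employed. If he is not, firm
$A$ can earn almost $2$ by attracting type $t^0$ alone, so (b) adds $p_2\le3$.
This describes the entire stratum. At $t^0$ the two matchings have interim
surplus $20$ and $22$. The gap is worker $1$'s rent, which net surplus removes.
\end{example}

\subsection{Generic Lone Wolf}

Consider a sequence $c=(k_0,\dots,k_L)$ in which workers and firms alternate. It
is a \emph{path} if $L\ge1$ and its agents are distinct, and a \emph{cycle} if
$L\ge4$ and they are distinct except that $k_L=k_0$. Let $e_n$ be the
worker--firm pair formed by $k_{n-1}$ and $k_n$. Holding $a$ and $\beta$ fixed,
define
\[
F_c(b):=\sum_{n=1}^{L}(-1)^{n-1}\alpha_{e_n}(t),\qquad H_c:=\{b:F_c(b)=0\}.
\]
Let $\mathcal H$ be the union of the sets $H_c$ over paths, and $\mathcal H^+$ the
union over paths and cycles.

Under Assumption~\ref{ass:sep}, $\mathcal H$ is exactly Li's exceptional set. Li
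forms the alternating sum of the $S_{e_n}(t)$ and subtracts the rents of the
workers at the ends of the path, each with the sign of its edge. Since
$S=\alpha+\rho$, and an interior worker's rent enters twice with opposite signs,
the result is $F_c$.

\begin{theorem}[Generic Lone Wolf]\label{thm:generic}
Let Assumption~\ref{ass:sep} hold.
\begin{enumerate}[label=(\roman*)]
\item If $b\notin\mathcal H$, the set of unmatched agents is constant on $\SB$.
In particular, a worker or firm unmatched in one outcome earns zero in all.
\item If $b\notin\mathcal H^+$, the matching itself is constant on $\SB$.
\item Each $H_c$ is an affine hyperplane. Thus $\mathcal H$ and $\mathcal H^+$ are
closed, nowhere dense and Lebesgue null.
\end{enumerate}
\end{theorem}

Parts (i) and (iii) are Li's theorem. Part (ii) is not stated there, and comes
from the same computation as (i).

\subsection{The lattice property}

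\begin{theorem}[Lattice]\label{thm:lattice}
Let Assumption~\ref{ass:sep} hold.
\begin{enumerate}[label=(\roman*)]
\item Any two outcomes in $\SB$ with the same unmatched agents have a join and a
meet.
\item If the set of unmatched agents is constant on $\SB$, as it is for
$b\notin\mathcal H$, then $\SB$ has the lattice property and, unless empty, has
worker-optimal and firm-optimal outcomes.
\end{enumerate}
\end{theorem}

Part (i) is Li's Proposition~7. To form the join, each worker takes the contract
with the higher floor. Floors do not depend on the type profile, so this one
choice performs the classical construction in all the games $\alpha(s)$, $s\in K$,
at once.

\section{Comonotonicity of relative preferences}\label{sec:com}

Li's extension replaces Assumption~\ref{ass:sep} by two conditions. I state
them, adapt the reduction, and recover \eqref{eq:tight} and \eqref{eq:zero}.

\subsection{The reduction with screening}

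\begin{assumption}[Comonotonicity]\label{ass:com}
For each worker $i$, distinct firms $j,\ell$ and profiles $s,s'$, if
$a_{ij}(s)-a_{i\ell}(s)>a_{ij}(s')-a_{i\ell}(s')$, then $b_{ij}(s)\ge b_{ij}(s')$.
\end{assumption}

\begin{assumption}[Posterior independence]\label{ass:ind}
Conditional on any cell of any $\Pi_j$, the workers' types are independent.
\end{assumption}

An employed worker can now be screened, in a way that depends on his rent
function. For $s\in K$ and $r:K\to\R$, define
\[
\gamma_{ij}(s;r):=\sup_{z>r(s)-a_{ij}(s)}
\Bigl(\E\bigl[b_{ij}\mid\Pi_j(s)\cap\{a_{ij}+z>r\}\bigr]-z\Bigr),
\]
where $\{a_{ij}+z>r\}$ is a subset of $K$. It contains $s$, and the supremum is
finite. The variable $z$ stands for the offered wage minus the worker's floor.

\begin{lemma}[Reduction for given rents]\label{lem:red2}
Under Assumption~\ref{ass:ind}, an outcome $(\mu,p)$ belongs to $\SB$ if and only
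if, for every $s\in K$, the triple $(\mu,w,v(s))$ is stable for the matrix
$\bigl(\gamma_{ij}(s;r_i)\bigr)_{i,j}$.
\end{lemma}

This game depends on the matching through the rent functions. The next lemma
shows that, within a stratum, it depends only on who is employed.

\begin{lemma}[Common rents]\label{lem:rents}
Under Assumptions~\ref{ass:com} and~\ref{ass:ind}, any two outcomes in $\SB$
satisfy \eqref{eq:tight} and \eqref{eq:zero} for all $s\in K$, and $r_i=\hat r_i$
for every worker employed in both.
\end{lemma}

The proofs use three ideas from Li's Lemmas~8--11. Acceptance of an offer says
nothing about the firm's incumbent. It is never bad news about an employed
worker who accepts. And a firm's relative value for its two workers moves
against their gain from switching outcomes. Lemma~\ref{lem:ss} replaces the
arguments along chains, paths and cycles.

\subsection{Results}

Given $a$, let $\mathcal B$ be the set of firm values that satisfy
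Assumption~\ref{ass:com}. The following theorem contains Li's Theorems~4--6.

\begin{theorem}\label{thm:com}
Theorems~\ref{thm:firm}--\ref{thm:lattice} remain true when
Assumption~\ref{ass:sep} is replaced by Assumptions~\ref{ass:com}
and~\ref{ass:ind}. Moreover, no hyperplane $H_c$ contains $\mathcal B$.
\end{theorem}

Li's Theorem~5 asserts that some such family of hyperplanes exists. Without
separability the family in Li's proof may differ from mine, but it works here
too. On a path along which two outcomes of the stratum differ, the rents of
interior workers cancel by Lemma~\ref{lem:rents}, so the two alternating sums agree.

\section{Concluding remarks}\label{sec:end}

Under separability, floors and firm payoffs place a stratum inside the core of an
ordinary assignment game. The Lone Wolf and lattice theorems are inherited from
that game, and the exceptions on the worker side are the rents that floors leave
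out. I have not revisited Li's counterexamples or the results without transfers.
Two questions remain.

\paragraph{Existence.} Li asks which information structures support a stable
outcome. Under separability, Lemma~\ref{lem:red} gives a necessary condition: one
matching must maximize net surplus at every profile in $K$. A full answer would
also have to account for wages being common to all these profiles, and for
condition~(b).

\paragraph{Efficiency under comonotonicity.} In Section~\ref{sec:com} the games
vary with the outcomes being compared. I have not shown that the stable matchings
there maximize net surplus among all matchings.

\appendix
\titleformat{\section}{\centering\normalfont\normalsize\scshape}{Appendix \thesection:}{0.5em}{}
\section{Proofs}\label{app}

\subsection{Proof for Section~\ref{sec:game}}

\begin{proof}[Proof of Lemma~\ref{lem:ss}]
By \eqref{eq:dual}, every matching $\nu$ satisfies
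\[
\sum_{(i,j)\in\nu}\sigma_{ij}\ \le\ \sum_{(i,j)\in\nu}(x_i+y_j)\ \le\
\sum_{i\in I}x_i+\sum_{j\in J}y_j,
\]
with equality throughout if and only if $(\nu,x,y)$ is stable. Equality holds for
$\nu=\mu$. So $\mu$ is a maximizer, and equality holds for every maximizer. By
symmetry $\hat\mu$ is a maximizer. Thus $(\hat\mu,x,y)$ is stable, and likewise
$(\mu,\hat x,\hat y)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:sep}}

\begin{proof}[Proof of Lemma~\ref{lem:red}]
Payoffs are nonnegative on $K$ if and only if $w\ge0$ and $v(s)\ge0$ for all
$s\in K$. Let $(i,j)\notin\mu$. An offer $q$ is pooling, meaning
$K\subseteq D_{ij}(q)$, if and only if
\[
q>\max_{s\in K}\bigl(u_i(s)-a_{ij}(s)\bigr)=w_i-\ua_{ij}.
\]
The equality holds for an unemployed worker because $u_i=0$. It holds for an
employed worker because $u_i-a_{ij}$ is constant by Assumption~\ref{ass:sep}, and
for the same reason he refuses every other offer at every profile.

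For $s\in K$ we have $\Pi_j(s)\subseteq K$, so for a pooling offer
\eqref{eq:block} reduces to $\bb_{ij}(s)-q>v_j(s)$. Some $q>w_i-\ua_{ij}$
satisfies this if and only if $w_i+v_j(s)<\alpha_{ij}(s)$. Hence (a) holds on $K$
exactly when payoffs are nonnegative and no pooling offer blocks on $K$. Any other
block involves an unemployed worker, and (b) says that there is no block with
such a worker.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:firm}]
The claim about firms is \eqref{eq:zero} at $s=t$. For the worker, \eqref{eq:zero}
gives $w_i=\hat w_i=0$. He therefore earns $\rho_{ij}(t)$ at firm $j$ by
\eqref{eq:own}, and $v_j(t)=\hat v_j(t)$ by \eqref{eq:tight}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Take two outcomes in $\SB$. The pairs that lie in exactly one of $\mu$ and
$\hat\mu$ form disjoint paths and cycles, and the ends of the paths are the agents
matched under exactly one of the two matchings. Let $c$ be one of these paths or
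cycles, and put $\pi_i:=w_i$ for workers and $\pi_j:=v_j(t)$ for firms. By
\eqref{eq:tight},
\[
F_c(b)=\sum_{n=1}^{L}(-1)^{n-1}\bigl(\pi_{k_{n-1}}+\pi_{k_n}\bigr)
=\pi_{k_0}+(-1)^{L-1}\pi_{k_L}.
\]
For a path this is zero by \eqref{eq:zero}. For a cycle it is zero because
$k_L=k_0$ and $L$ is even. So different unmatched sets imply $b\in\mathcal H$, and
different matchings imply $b\in\mathcal H^+$. This proves (i) and (ii).

For (iii), $F_c$ is affine in $b$. The pairs $e_n$ are distinct, so adding a
constant to $b_{e_1}$ adds the same constant to $F_c$. Thus $H_c$ is a hyperplane,
and there are finitely many $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
\emph{Construction.} Take two outcomes as in (i), and let
$X:=\{i:\hat w_i>w_i\}$. Fix $s\in K$. By \eqref{eq:zero}, a worker with
$\hat w_i\ne w_i$ or a firm with $\hat v_j(s)\ne v_j(s)$ is matched in both
outcomes. By \eqref{eq:tight}, $\hat w_i-w_i=v_j(s)-\hat v_j(s)$ for all
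$(i,j)\in\mu\cup\hat\mu$. Therefore
\[
\mu(X)=\{j:\hat v_j(s)<v_j(s)\}=\hat\mu(X).
\]
We thus obtain an outcome by following $(\hat\mu,\hat p)$ on $X\cup\mu(X)$ and
$(\mu,p)$ elsewhere, and another by doing the opposite. At every $s\in K$, their
floors and firm payoffs are, respectively,
\begin{equation}\label{eq:new}
\bigl(w\vee\hat w,\ v(s)\wedge\hat v(s)\bigr)\qquad\text{and}\qquad
\bigl(w\wedge\hat w,\ v(s)\vee\hat v(s)\bigr).
\end{equation}
Each worker is employed in all four outcomes or in none, so he has the same rent
function in all four. Adding $r_i(t)$ to the floors shows that the new outcomes
have the payoffs of a join and a meet.

\emph{Stability.} Both vectors in \eqref{eq:new} are nonnegative, and both give
each pair $(i,j)$ a total of at least
\begin{equation}\label{eq:min}
\min\bigl\{w_i+v_j(s),\ \hat w_i+\hat v_j(s)\bigr\}.
\end{equation}
This is at least $\alpha_{ij}(s)$, so condition (a) of Lemma~\ref{lem:red} holds.
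For (b), whether firm $j$ blocks with an unemployed worker depends on the outcome
only through $j$'s partner and wage. In a new outcome these come from one of the
original outcomes, where that worker is also unemployed. This proves (i).

\emph{Optimal outcomes.} Under the hypothesis of (ii), the lattice property
follows from (i). Fix a matching $\mu$. The sets $D_{ij}(q)$ of an unemployed
worker do not depend on $p$, so (a) and (b) are weak inequalities between
continuous functions of $p$. They bound $p$, since
$0\le w_i\le\alpha_{i\mu(i)}(t)$ for each employed $i$. The stable wage profiles
for $\mu$ thus form a compact set. There are finitely many matchings, so on a
nonempty stratum $\sum_iu_i(t)-\sum_jv_j(t)$ has a maximizer. Joining it with any
other outcome weakly raises every $u_i(t)$ and weakly lowers every $v_j(t)$, and
so by maximality changes none of them. The maximizer is therefore worker-optimal.
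Using meets, a minimizer is firm-optimal.
\end{proof}

\subsection{Proofs for Section~\ref{sec:com}}

\begin{proof}[Proof of Lemma~\ref{lem:red2}]
Nonnegativity is handled as in Lemma~\ref{lem:red}. Let $s\in K$. If
$(i,j)\in\mu$, then $r_i=a_{ij}-\ua_{ij}$. The supremum is then over
$z>-\ua_{ij}$, and $\{a_{ij}+z>r_i\}=K$ for these $z$. Hence
$\gamma_{ij}(s;r_i)=\alpha_{ij}(s)=w_i+v_j(s)$.

If $(i,j)\notin\mu$, write an offer as $q=w_i+z$, so that
$D_{ij}(q)\cap K=\{a_{ij}+z>r_i\}$. The event $D_{ij}(q)$ depends only on $i$'s
type, and $j$'s value for its incumbent, if it has one, depends only on another
worker's type. So $v_j(s\mid D_{ij}(q))=v_j(s)$ whenever $s\in D_{ij}(q)$, by
Assumption~\ref{ass:ind}. By \eqref{eq:block}, the pair blocks at $s$ if and only
if $\gamma_{ij}(s;r_i)>w_i+v_j(s)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rents}]
\emph{Step 1: two bounds.} Every outcome in $\SB$ satisfies, for all $s\in K$ and
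$j\in J$,
\begin{equation}\label{eq:bounds}
\begin{aligned}
v_j(s)&\ge\alpha_{ij}(s)&&\text{if $i$ is unemployed,}\\
u_i(s)+v_j(s)&\ge S_{ij}(s)&&\text{if $i$ is employed.}
\end{aligned}
\end{equation}
Both come from $w_i+v_j(s)\ge\gamma_{ij}(s;r_i)$. For the first, $w_i=0$ and
$r_i=0$, and we let $z\downarrow-\ua_{ij}$. The second is an equality if $i$ works
for $j$. If he works for $\ell\ne j$, then $\{a_{ij}+z>r_i\}$ is an upper level set
of $a_{ij}-a_{i\ell}$ in $K$. By Assumption~\ref{ass:com}, every value of $b_{ij}$
on this set is at least every value on the rest of $K$. The conditional
expectation in $\gamma_{ij}(s;r_i)$ is thus at least $\bb_{ij}(s)$, and we let
$z\downarrow r_i(s)-a_{ij}(s)$.

\emph{Step 2: a common game.} Let $M$ be the set of workers employed in both
outcomes. For $s\in K$, put $x_i(s):=u_i(s)$ if $i\in M$ and $x_i(s):=w_i$
otherwise, and define $\hat x(s)$ likewise. Let
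\[
\sigma_{ij}:=\begin{cases}
S_{ij}(s)&\text{if }i\in M,\\
\alpha_{ij}(s)&\text{if }i\notin M\text{ and }(i,j)\in\mu\cup\hat\mu,\\
0&\text{otherwise.}
\end{cases}
\]
In the middle case, $i$ works for $j$ in one outcome and is unemployed in the
other. So \eqref{eq:own} and \eqref{eq:bounds} show that $(\mu,x(s),v(s))$ and
$(\hat\mu,\hat x(s),\hat v(s))$ are stable for $\sigma$. Lemma~\ref{lem:ss} gives
\eqref{eq:zero}, and
\begin{equation}\label{eq:diff}
\hat x_i-x_i=v_j-\hat v_j\ \text{ on }K\qquad\text{for all }(i,j)\in\mu\cup\hat\mu.
\end{equation}

\emph{Step 3: for $i\in M$, the function $d:=\hat u_i-u_i$ is constant on $K$.}
Let $j:=\mu(i)$, so that $d=v_j-\hat v_j$. If $j$ is unmatched under $\hat\mu$,
then $d=0$ by \eqref{eq:zero}. Otherwise let $k:=\hat\mu(j)$. Then
$d=\hat x_k-x_k$ by \eqref{eq:diff}, which is the constant $\hat w_k-w_k$ if
$k\notin M$ and the constant $\hat p_i-p_i$ if $k=i$. In the remaining case, $d$
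differs on $K$ by a constant from each of
\[
a_{i\hat\mu(i)}-a_{ij},\qquad a_{kj}-a_{k\mu(k)},\qquad \bb_{ij}-\bb_{kj}.
\]
Let $f:=b_{ij}-b_{kj}$, and take moments under $\beta(\cdot\mid K)$. By the first
two expressions and Assumption~\ref{ass:com}, $d(s)>d(s')$ implies
$f(s)\le f(s')$. Averaging $(d(s)-d(s'))(f(s)-f(s'))\le0$ over independent $s$ and
$s'$ gives $\Cov(d,f)\le0$. By the third expression, $d$ is $\E[f\mid\Pi_j]$ plus a
constant, so $\Cov(d,f)=\Var(d)$. Hence $\Var(d)=0$, and $d$ is constant because
$\beta$ has full support.

Taking minima over $K$ shows that the constant is $\hat w_i-w_i$. Thus
$r_i=\hat r_i$ for $i\in M$, and $\hat x_i-x_i=\hat w_i-w_i$ for every worker. Now
\eqref{eq:diff} and \eqref{eq:own} give \eqref{eq:tight}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:com}]
Separability enters the proofs of Theorems~\ref{thm:firm} and~\ref{thm:generic}
only through \eqref{eq:tight} and \eqref{eq:zero}. The construction in the proof of
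Theorem~\ref{thm:lattice} needs in addition that a worker employed in both
outcomes has the same rent function in both. Lemma~\ref{lem:rents} supplies all of
these facts.

The two original and the two new outcomes have the same rent functions, so
Lemma~\ref{lem:red2} attaches the same games to all four. The quantity
\eqref{eq:min} is at least $\gamma_{ij}(s;r_i)$, and so the new outcomes belong to
$\SB$. For a fixed matching the rent functions do not depend on $p$, so
Lemma~\ref{lem:red2} describes the stable wage profiles by weak linear
inequalities. These profiles are bounded as before, and the argument for optimal
outcomes is unchanged.

Finally, $\mathcal B$ contains every $b$ that does not depend on types, and $F_c$
is not constant on such $b$, as adding a constant to $b_{e_1}$ shows. So
$\mathcal B\not\subseteq H_c$.
\end{proof}

\end{document}
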